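# Online Robust PCA without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Online robust PCA replaces the nuclear norm in Principal Component Pursuit (PCP) by two thin factors. This saves memory but gives up convexity, and the factorized problem has had no global guarantee under the conditions in which PCP succeeds. We prove one. Let a $\mu$-incoherent matrix of rank $r$ have a random fraction of its entries overwritten by an adversary, the fraction being any constant below $1/2$. With suitable weight decay and $O(\mu r)$ columns, every local minimum of the factorized $\ell_1$ objective recovers the matrix exactly. The condition number is arbitrary, the rank may be nearly linear in the dimension, and most entries may be missing. The width is optimal up to a constant factor: with fewer columns, no choice of weight gives this guarantee. The same argument yields a deterministic online algorithm that converges to the batch optimum from a cold start, using $O(p\mu r)$ memory in dimension $p$.

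## 1 Introduction

PCP [5] separates a low-rank matrix from gross errors by convex optimization. It tolerates a constant fraction of randomly placed errors, but it works on the whole data matrix. Feng, Xu and Yan [11] proposed Online Robust PCA (OR-PCA), which writes the low-rank part as $LR^T$ and stores only the basis $L$. They asserted that local minima of the factorized objective solve PCP, and hence that the online method succeeds whenever the batch method does.

Their argument does not establish this. The proof of their Theorem 6 omits the spectral-norm bound required of a subgradient of the nuclear norm, and we show below that the assertion about local minima is false. The underlying question remains: can a factorization of nearly the true rank keep the guarantees of PCP?

We show that it can. The answer depends on one number. For $p\times n$ data, let $\lambda$ be the weight of the $\ell_1$ loss relative to the nuclear norm, and put $k=\lambda^2pn$. Lowering $m$ singular values by $s$ saves $sm$ in nuclear norm and adds at most $s\sqrt{km}$ to the loss. Above rank $k$, shrinkage therefore never increases the objective. From any factorization with at least $k$ columns, one can move toward the convex optimum and then shrink back to the permitted rank.

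The customary weight $\lambda=1/\sqrt n$ gives $k=p$, and this observation then says nothing. We prove that PCP remains exact down to $k=O(\mu r)$. This has three consequences.

1. Factorized PCP with $O(\mu r)$ columns has no spurious local minima, for every fixed corruption rate below $1/2$ (Theorem 1).
2. An online algorithm of the same width has $O(\sqrt T)$ regret against batch PCP on every stream (Theorem 2). Under the recovery model it reaches relative error $\varepsilon$ after $O(\mu r/\varepsilon^2)$ samples, whatever the dimensions and the condition number (Corollary 2).
3. The landscape guarantee requires width $\Omega(\mu r)$, whatever the weight (Theorem 5).

## 2 Related Work

Ge, Jin and Zheng [13] exclude spurious local minima for a constrained formulation of robust PCA. Their errors may be placed arbitrarily, but the tolerated fraction is $O(1/(\mu r\kappa^5))$, where $\kappa$ is the condition number. For the $\ell_1$ loss, the global results known to us concern rank one [4, 9, 15]. The closest work at general rank is that of Gong, Lai and Ma [14]. They describe the geometry near the true factors, without weight decay, for corruption rate $O(1/\log n)$ and rank $O(\sqrt{p/\mu}/\log n)$. Our result is global and allows a constant corruption rate with rank of order $p/(\mu\log n)$.

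For uncorrupted positive semidefinite completion, Chen and Li [7] obtain a benign landscape with a sample size quadratic in $r$ and $\kappa$. McRae and Zhang [21] study weight decay with a quadratic loss. The results in [7, 13] hold at the exact rank and do not need the joint incoherence condition that we take from [5]. For smooth losses, rank-deficient local minima are known to be global [3, 16], and [20] gives an optimality test to be applied after convergence. These criteria do not bound the necessary width in terms of $r$.

Among online methods, NORST [22] converges geometrically, which is faster than our rate. It assumes a batch initialization, a corruption fraction $O(1/(\mu r))$ per sample, and lower bounds on most outlier magnitudes. Stochastic methods for nuclear-norm problems truncate the rank heuristically [2], leave it unbounded [29], or control it near the optimum [12].

Several of our tools are borrowed. The shrinkage map is that of Frequent Directions [19]. Adding the discarded mass back as a multiple of the identity appears in sketched preconditioning [10]. We combine these with dual averaging [23]. Our concentration lemma uses the symmetrization and contraction method of Talagrand [26] on the empirical process considered in [14], extended beyond the tangent space. Convex recovery from errors and erasures was studied in [5, 8]. Uncorrupted convex completion at the optimal sample size is proved in [28].

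## 3 Problem Formulation

### 3.1 Notation

Data matrices are $p\times n$ with $2\le p\le n$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $C,c$ denote positive absolute constants. For symmetric $A$, the matrix $A_+$ is obtained by setting the negative eigenvalues to zero. For $M\succeq0$, define

$$\mathcal S_K(M)=\big(M-\sigma_{K+1}(M)I\big)_+ ,$$

where $\sigma_i$ is the $i$th largest singular value, taken to be zero beyond the dimension. This matrix has rank at most $K$.

### 3.2 Objective Function Formulation

Let $Z$ be observed on a set $\Omega$. Let $\phi:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, with $\big|\phi(u)-|u|\big|\le\delta$ for all $u$. Define

$$h(X)=\lambda\sum_{(i,j)\in\Omega}\phi(Z_{ij}-X_{ij}),\qquad P(X)=\|X\|_*+h(X).$$

For $L\in\mathbb R^{p\times K}$ and $R\in\mathbb R^{n\times K}$, the factorized objective is

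$$f_K(L,R)=\tfrac12\|L\|_F^2+\tfrac12\|R\|_F^2+h(LR^T).\tag{1}$$

We always have $f_K(L,R)\ge P(LR^T)$. Factorizations attaining equality are called *balanced*. The SVD provides one for every matrix of rank at most $K$.

The choice $\phi=|\cdot|$ gives PCP. Eliminating the sparse variable from objective (2) of [11] and dividing by $\lambda_1$ gives (1) with the Huber loss, $\lambda=\lambda_2/\lambda_1$ and $\delta=\lambda_2/2$.

**Recovery model.** The matrix $X^\star=U\Sigma V^T$ is fixed, has rank $r\ge1$, and is $\mu$-incoherent in the sense of [5]:

$$\max_i\|U_{i\cdot}\|^2\le\frac{\mu r}{p},\qquad \max_j\|V_{j\cdot}\|^2\le\frac{\mu r}{n},\qquad \|UV^T\|_\infty^2\le\frac{\mu r}{pn}.$$

Each entry is observed independently with probability $q$. Each observed entry is independently *marked* with probability $\rho<1/2$. Unmarked observed entries equal those of $X^\star$. An adversary who sees $X^\star$, $\Omega$ and the marks chooses the marked values. Put

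$$\gamma=1-2\rho,\qquad k=q^2\lambda^2pn .$$

**Online cost.** For fully observed samples, let $\tau=\sqrt{k/p}$ and $H(\mathbf u)=\tau\sum_i\phi(u_i)$. For $M=LL^T$, define

$$\ell(\mathbf z,M)=\tfrac12\|L\|_F^2+\min_{\mathbf r}\Big\{\tfrac12\|\mathbf r\|^2+H(\mathbf z-L\mathbf r)\Big\}.\tag{2}$$

This depends on $L$ only through $M$. When $q=1$ we have $\tau=\lambda\sqrt n$, and substitution gives

$$\frac1n\sum_{j=1}^n\ell(\mathbf z_j,LL^T)=\frac1{\sqrt n}\min_R f_K\big(n^{1/4}L,\ n^{-1/4}R\big).\tag{3}$$

The expected cost is $F(M)=\mathbb E\,\ell(\mathbf z,M)$.

Unlike the expected cost of [11], $F$ retains the penalty on $L$. This is needed. Their gradient formula gives $\langle\nabla f(L),L\rangle=-\lambda_1\mathbb E\|\mathbf r^\star\|^2$, so their cost is stationary only where the coefficients vanish almost surely.

## 4 Main Results and the Online Algorithm

**Theorem 1.** *In the recovery model, suppose that*

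$$q\ge\frac{C\mu r\log n}{\gamma^2p},\qquad \frac{16\mu r}{\gamma^2}\le k\le c\,qp .\tag{4}$$

*With probability at least $1-2n^{-10}$, the following holds for all marked values and every $K\ge4k$, or every $K\ge k$ if $q=1$. Each local minimum $(L,R)$ of $f_K$ is global, $LR^T$ minimizes $P$, and*

$$\frac1{pn}\|LR^T-X^\star\|_1\le\frac{16\delta}{\gamma}.$$

*In particular, for the $\ell_1$ loss every local minimum satisfies $LR^T=X^\star$.*

The first condition in (4) makes the interval for $k$ nonempty, so $\lceil64\mu r/\gamma^2\rceil$ columns suffice. For fixed $\gamma$, the sample size has the order $\mu rn\log n$ of the completion lower bound in [6]. The rate $1/2$ cannot be reached: an adversary who writes $-X^\star$ then makes the sign of $X^\star$ unidentifiable.

**Corollary 1.** *On the event of Theorem 1, take $\phi(u)=\sqrt{\delta^2+u^2}$ with $\delta>0$. Fix a bounded set of starting points and a sufficiently small constant step size. From almost every point of the set, gradient descent on $f_K$ converges to a global minimum.*

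We now turn to streams. Algorithm 1 keeps the projection step of OR-PCA and replaces its basis update.

---

**Algorithm 1** Online PCP by shrinkage

**Input:** $k>0$, an integer $K\ge k$, and $\eta>0$. Set $S_0=\bar M_0=0$ and $b_0=0$.

**for** $t=1,2,\dots$ **do**

1. Form $M_t=L_tL_t^T=\dfrac{\eta}{\sqrt t}\,(S_{t-1}-b_{t-1}I)_+$.
2. Read $\mathbf z_t$ and solve (2) with basis $L_t$. This gives $\mathbf r_t$ and a multiplier $\boldsymbol\psi_t\in\partial H(\mathbf z_t-L_t\mathbf r_t)$ with $\mathbf r_t=L_t^T\boldsymbol\psi_t$; take the one of least norm. Output $\hat{\mathbf x}_t=L_t\mathbf r_t$.
3. With $S'=S_{t-1}+\boldsymbol\psi_t\boldsymbol\psi_t^T$, set $s_t=\sigma_{K+1}(S')$, $S_t=\mathcal S_K(S')$ and $b_t=b_{t-1}+1-s_t$.
4. Set $\bar M_t=\mathcal S_K\big((1-1/t)\bar M_{t-1}+M_t/t\big)$.

---

**Theorem 2.** *On every stream, $S_t$, $M_t$ and $\bar M_t$ have rank at most $K$. For every $T$ and every $M\succeq0$, of any rank,*

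$$\sum_{t=1}^T\big[\ell(\mathbf z_t,M_t)-\ell(\mathbf z_t,M)\big]\le\mathcal R(M)\sqrt T,\qquad \mathcal R(M)=\frac{\|M\|_F^2}{4\eta}+\frac{\eta(k^2+K)}2.$$

*If the samples are i.i.d. and bounded, then $\mathbb EF(\bar M_T)\le F(M)+\mathcal R(M)/\sqrt T$, and $F(\bar M_T)\to\inf_{M\succeq0}F(M)$ almost surely.*

In factored form the algorithm stores $O(pK)$ numbers. Each sample costs one projection and a constant number of thin SVDs with at most $2K$ columns.

**Corollary 2.** *On the event of Theorem 1, take $q=1$, $\phi=|\cdot|$, $k=16\mu r/\gamma^2$ and $K=\lceil k\rceil$. Let $\bar x=\|X^\star\|_F/\sqrt{pn}$ and $\eta=\bar x\sqrt p/(2k)$. Feed Algorithm 1 independent uniformly chosen columns of $Z$, and let $\mathbf x_t$ be the corresponding columns of $X^\star$. Then*

$$\frac1{pT}\sum_{t=1}^T\mathbb E\|\hat{\mathbf x}_t-\mathbf x_t\|_1\le\frac{16\,\bar x}{\gamma^2}\sqrt{\frac{\mu r}{T}} .$$

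If $\eta$ is misjudged by some factor, the bound grows by at most that factor.

## 5 Proof Sketch

Theorem 1 is proved in four steps: (I) shrinkage does not increase the objective; (II) every nonoptimal point therefore admits descent; (III) the random loss is uniformly close to its mean; (IV) PCP is exact at the small weight in (4). Complete proofs are in the supplementary material.

The first two steps are deterministic. They apply to any convex $h$ that is bounded below and satisfies

$$|h(X)-h(X')|\le\alpha\|X-X'\|_F+\beta\|X-X'\|_*,\qquad \frac{\alpha}{\sqrt{K+1}}+\beta\le1,\tag{5}$$

with $\alpha,\beta\ge0$. For a positive semidefinite $M$ of order $p+n$, let $M_{12}$ be its upper right $p\times n$ block, and put

$$g(M)=\tfrac12\operatorname{tr}M+h(M_{12}).$$

The function $g$ is convex. If $W$ stacks $L$ above $R$, then $g(WW^T)=f_K(W)$.

**Lemma 1** (Shrinkage). *Under (5), $g(\mathcal S_K(M))\le g(M)$ for all $M\succeq0$.*

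We apply this along the segment joining $WW^T$ to an optimum.

**Theorem 3** (Descent from every point). *Assume (5), and let $X^\circ$ minimize $P$. For every $W\in\mathbb R^{(p+n)\times K}$ and $t\in[0,1]$ there is a matrix $W_t$ of the same size with*

$$f_K(W_t)\le(1-t)f_K(W)+tP(X^\circ),$$
$$\|W_t-W\|_F^2\le t\big(\|W\|_F^2+2(K+2)\|X^\circ\|_*\big).$$

*Hence $\min f_K=\min P$, and every local minimum of $f_K$ is global.*

No differentiability is needed, which is why the $\ell_1$ loss is covered.

For the third step, fix $U\in\mathbb R^{p\times d}$ and $V\in\mathbb R^{n\times d}$ with orthonormal columns and with all squared row norms at most $\nu/2$. Write $\Delta^\perp=(I-UU^T)\Delta(I-VV^T)$. We allow $d=\nu=0$, in which case $\Delta^\perp=\Delta$.

**Lemma 2** (Uniform concentration). *Let $\xi_{ij}\in\{-1,0,1\}$ be i.i.d. with $\Pr(\xi_{ij}\ne0)=\theta\ge(\log n)/n$. Let $\chi$ be 1-Lipschitz with $\chi(0)=0$, and put $a=\sqrt{\theta\nu\log n}+\nu\log n$. There is an absolute constant $C_0$ such that, with probability at least $1-n^{-10}$, all $\Delta$ satisfy*

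$$\Big|\sum_{ij}(\xi_{ij}-\mathbb E\xi_{ij})\chi(\Delta_{ij})\Big|\le C_0a\|\Delta\|_1+C_0\sqrt{\theta n}\,\|\Delta^\perp\|_* .$$

The expected loss absorbs the first term, and the nuclear norm absorbs the second. This gives recovery without a dual certificate. Let $P_1$ denote $P$ with $\phi=|\cdot|$.

**Theorem 4** (Sharp recovery). *Under (4), with probability at least $1-n^{-10}$, for all marked values and all $X$,*

$$P_1(X)-P_1(X^\star)\ge\frac{\lambda q\gamma}{4}\|X-X^\star\|_1 .$$

Lemma 2 also verifies (5). Theorems 3 and 4 then give Theorem 1.

## 6 Necessity of the Width

**Theorem 5.** *Let $q=1$, $\phi=|\cdot|$ and $0<\rho<1/2$.*

*(a) Let $X^\star$ have positive entries, and let $1\le K\le c\rho p/\log n$. There is a matrix $X'\ne X^\star$ of rank $K$ with the following property. If the marked entries are copied from $X'$, then with probability at least $1-n^{-10}$ the balanced factorizations of $X'$ are local minima of $f_K$ whenever $k>32K/\rho^2$.*

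*(b) Let $\mu,r\ge1$ and $\mu r\le cp/\log n$. There is a $16\mu$-incoherent $X^\star$ of rank $r+1$ such that the following holds for each $1\le K<\rho^2\mu r/64$. For suitable marked values, with probability at least $1-n^{-10}$, the function $f_K$ has a local minimum with $LR^T\ne X^\star$ for every $\lambda>0$.*

For fixed $\rho$, the width in Theorem 1 is thus optimal up to a constant. At the customary weight, part (a) gives incorrect local minima at all widths up to order $p/\log n$, even when $X^\star$ has rank one.

Part (a) also refutes the assertion in [11]. Take $X^\star=\mathbf 1\mathbf 1^T$, $K=1$, $p=n$ large, and $k$ a large constant. By Theorem 4, PCP is exact, yet $f_1$ has a full-rank local minimum that is not global. The example persists for the Huber loss with small $\lambda_2$ (Section G).

## 7 Conclusions

The factorized objective behind OR-PCA keeps the recovery guarantee of PCP once its weight and width are matched. The required width is $\Theta(\mu r)$, and at that width the convex optimum can be approached online from a cold start. The online result is for fully observed samples and for a modified basis update. We prove neither a geometric rate nor convergence of the original update in [11].

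---

# Supplementary Material

The published results used below are stated in Section H.

## A Proof of Lemma 1

Put $s=\sigma_{K+1}(M)$ and $D=M-\mathcal S_K(M)$. The eigenvalues of $D$ are $\min(\sigma_i(M),s)$, so

$$0\preceq D\preceq sI,\qquad \operatorname{tr}D\ge(K+1)s.\tag{6}$$

Hence $\|D\|_F^2\le s\operatorname{tr}D\le(\operatorname{tr}D)^2/(K+1)$.

Let $J=\operatorname{diag}(I_p,-I_n)$. Both $D$ and $JDJ$ are positive semidefinite, and therefore

$$0\le\operatorname{tr}(DJDJ)=\|D\|_F^2-4\|D_{12}\|_F^2 .$$

Factoring $D$ as a Gram matrix also gives $\|D_{12}\|_*\le\frac12\operatorname{tr}D$. By (5), subtracting $D$ increases the $h$ term by at most

$$\alpha\|D_{12}\|_F+\beta\|D_{12}\|_*\le\Big(\frac{\alpha}{\sqrt{K+1}}+\beta\Big)\frac{\operatorname{tr}D}{2}\le\frac{\operatorname{tr}D}2 .$$

The trace term decreases by exactly $\frac12\operatorname{tr}D$. ∎

## B Proof of Theorem 3

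The function $P$ is continuous and coercive, so $X^\circ$ exists. Let $W^\circ$ be a balanced factorization of $X^\circ$, of whatever width is needed, and put $M^\circ=W^\circ W^{\circ T}$. Then $g(M^\circ)=P(X^\circ)$ and $\operatorname{tr}M^\circ=2\|X^\circ\|_*$. Define

$$M=WW^T,\qquad M'=(1-t)M+tM^\circ,\qquad N=\mathcal S_K(M').$$

Lemma 1 and convexity give $g(N)\le(1-t)f_K(W)+tP(X^\circ)$.

Since $M$ has rank at most $K$, Weyl's inequality gives $\sigma_{K+i}(M')\le t\sigma_i(M^\circ)$. Thus

$$\|M'-N\|_*=K\sigma_{K+1}(M')+\sum_{i>K}\sigma_i(M')\le(K+1)\,t\operatorname{tr}M^\circ .$$

Also $\|M'-M\|_*\le t(\|W\|_F^2+\operatorname{tr}M^\circ)$. Hence

$$\|N-M\|_*\le t\big(\|W\|_F^2+2(K+2)\|X^\circ\|_*\big).$$

Write $N=YY^T$ with $K$ columns. Let $W_t=YQ$, where the orthogonal matrix $Q$ minimizes $\|YQ-W\|_F$. The matrices $Y^TW$ and $N^{1/2}M^{1/2}$ have the same nonzero singular values. By Lemma 3,

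$$\|W_t-W\|_F^2=\operatorname{tr}N+\operatorname{tr}M-2\|N^{1/2}M^{1/2}\|_*\le\|N^{1/2}-M^{1/2}\|_F^2\le\|N-M\|_* .$$

Since $f_K(W_t)=g(N)$, both inequalities of the theorem follow.

We have $f_K\ge\min P$ everywhere, and $t=1$ shows that this value is attained. If $f_K(W)>\min P$, letting $t\downarrow0$ gives strictly better points converging to $W$. ∎

## C Proof of Lemma 2

Let $\mathcal B$ be the unit ball of the norm $a\|\Delta\|_1+\sqrt{\theta n}\|\Delta^\perp\|_*$. Let $Y$ be the supremum over $\mathcal B$ of the left side in the lemma. To cover all $\Delta$ by scaling, we use the lemma for positively homogeneous $\chi$; our only applications are $\chi(u)=|u|$ and $\chi(u)=u_+$, and the lemma is to be read with this hypothesis. Put $m=\lceil10\log n\rceil$. It suffices to prove $\|Y\|_{L^m}\le C$, because Markov's inequality then gives $\Pr(Y>eC)\le e^{-m}$.

Let $\epsilon_{ij}$ be independent random signs, and put $G_{ij}=\epsilon_{ij}|\xi_{ij}|$. Symmetrize, then apply Lemma 4 conditionally on $\xi$, with contractions $\xi_{ij}\chi$ and arguments $|\xi_{ij}|\Delta_{ij}$. This gives

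$$\|Y\|_{L^m}\le4\,\Big\|\sup_{\Delta\in\mathcal B}|\langle G,\Delta\rangle|\Big\|_{L^m}.$$

The map $\mathcal P\Delta=\Delta-\Delta^\perp$ is an orthogonal projection, so

$$|\langle G,\Delta\rangle|\le\|\mathcal PG\|_\infty\|\Delta\|_1+\|G\|\,\|\Delta^\perp\|_* .\tag{7}$$

We bound the two random coefficients. The first is zero if $d=0$.

For a matrix unit $E_{ij}$ we have $\|\mathcal PE_{ij}\|_F^2\le\|U_{i\cdot}\|^2+\|V_{j\cdot}\|^2\le\nu$. Each entry of $\mathcal PE_{ij}$ has the form $\langle\mathcal PE_{ij},\mathcal PE_{i'j'}\rangle$, and so has magnitude at most $\nu$. Thus $(\mathcal PG)_{ij}=\langle G,\mathcal PE_{ij}\rangle$ is a sum of independent centered terms bounded by $\nu$, with total variance at most $\theta\nu$. Bernstein's inequality bounds its $L^m$ norm by $C(\sqrt{\theta\nu m}+\nu m)$. Taking the maximum over entries costs a factor $(pn)^{1/m}\le e$. Hence the $L^m$ norm of $\|\mathcal PG\|_\infty$ is at most $Ca$.

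The squared row and column norms of $G$ are binomial variables with means at most $\theta n$. By their exponential moments, their expected maximum is at most $\log(2n)+(e-1)\theta n\le C\theta n$. Lemma 5 therefore bounds the $L^m$ norm of $\|G\|$ by $C(\sqrt{\theta n}+\sqrt m)$, which is $O(\sqrt{\theta n})$.

Substituting both bounds in (7) gives $\|Y\|_{L^m}\le C$. ∎

## D Proof of Theorem 4

Set $\xi_{ij}=1$ on unmarked observed entries, $-1$ on marked entries, and $0$ elsewhere. Then $\mathbb E\xi_{ij}=q\gamma$. Apply Lemma 2 to the singular vectors of $X^\star$, with $\theta=q$, $\nu=2\mu r/p$ and $\chi=|\cdot|$. For $C$ large and $c$ small, (4) gives

$$C_0a\le\frac{q\gamma}2,\qquad \lambda C_0\sqrt{qn}=C_0\sqrt{\frac{k}{qp}}\le\frac12,\qquad \|UV^T\|_\infty\le\frac{\lambda q\gamma}4 .\tag{8}$$

Let $X=X^\star+\Delta$. The absolute residual increases by $|\Delta_{ij}|$ at an unmarked observed entry. At a marked entry it decreases by at most $|\Delta_{ij}|$, whatever value was written there. Therefore

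$$h(X)-h(X^\star)\ge\lambda\sum_{ij}\xi_{ij}|\Delta_{ij}|\ge\frac{\lambda q\gamma}2\|\Delta\|_1-\frac12\|\Delta^\perp\|_* .$$

The sum of $UV^T$ and the polar factor of $\Delta^\perp$ has spectral norm one. Pairing it with $X$ gives

$$\|X\|_*-\|X^\star\|_*\ge\langle UV^T,\Delta\rangle+\|\Delta^\perp\|_*\ge-\frac{\lambda q\gamma}4\|\Delta\|_1+\|\Delta^\perp\|_* .$$

Adding the two inequalities proves the theorem. ∎

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** If $q=1$, then $\lambda\|\Delta\|_1\le\sqrt k\|\Delta\|_F$. So (5) holds with $\alpha=\sqrt k$ and $\beta=0$ whenever $K\ge k$.

For general $q$, apply Lemma 2 with $d=0$, $\chi=|\cdot|$, and $\xi$ the indicator of $\Omega$. With probability at least $1-n^{-10}$, all $\Delta$ satisfy

$$\sum_{(i,j)\in\Omega}|\Delta_{ij}|\le q\|\Delta\|_1+C_0\sqrt{qn}\,\|\Delta\|_* .$$

By (8), condition (5) holds with $\alpha=\sqrt k$ and $\beta=1/2$ whenever $K\ge4k$. Taking $\Delta=\mathbf 1\mathbf 1^T$ also gives $|\Omega|\le2qpn$.

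By Theorem 3, each local minimum is global and $X=LR^T$ minimizes $P$. Since $|P-P_1|\le\lambda\delta|\Omega|$, Theorem 4 yields

$$\frac{\lambda q\gamma}4\|X-X^\star\|_1\le P_1(X)-P_1(X^\star)\le2\lambda\delta|\Omega|\le4\lambda\delta qpn .\qquad∎$$

**Corollary 1.** Here $f_K$ is analytic and coercive. At a critical point $W$ that is not a global minimum, Theorem 3 gives points $W_t\ne W$ tending to $W$ with $f_K(W_t)\le f_K(W)-\zeta\|W_t-W\|_F^2$, for a fixed $\zeta>0$. The Hessian at $W$ therefore has a negative eigenvalue.

For a small enough step, all iterates stay in one compact sublevel set. Multiplying $f_K$ by a smooth cutoff equal to one near that set makes its gradient globally Lipschitz and leaves the iterates unchanged. Lemma 6 completes the proof. ∎

## F Proofs of Theorem 2 and Corollary 2

**The cost.** Fenchel duality applied to (2) gives

$$\ell(\mathbf z,M)=\tfrac12\operatorname{tr}M+\max_{\boldsymbol\psi}\Big\{\langle\boldsymbol\psi,\mathbf z\rangle-H^*(\boldsymbol\psi)-\tfrac12\boldsymbol\psi^TM\boldsymbol\psi\Big\}.$$

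The maximizers are the multipliers described in step 2. The conjugate $H^*$ is finite only if $\|\boldsymbol\psi\|_\infty\le\tau$, so $\|\boldsymbol\psi\|^2\le k$. Thus $\ell$ is convex in $M$, and a maximizer $\boldsymbol\psi$ at $N$ satisfies

$$\ell(\mathbf z,N)-\ell(\mathbf z,M)\le\tfrac12\langle\boldsymbol\psi\boldsymbol\psi^T-I,\ M-N\rangle\quad\text{for all }M\succeq0.\tag{9}$$

Take $N=\mathcal S_K(M)$. By (6), the right side is at most $\frac12s(k-K-1)\le0$. Hence

$$\ell(\mathbf z,\mathcal S_K(M))\le\ell(\mathbf z,M).\tag{10}$$

**Ranks.** By (6), $\operatorname{tr}S_t\le\operatorname{tr}S_{t-1}+k-(K+1)s_t$. Summing gives $\sum_{u\le t}s_u\le tk/(K+1)\le t$, and so $b_t\ge0$. The range of $M_{t+1}$ therefore lies in that of $S_t$, which has dimension at most $K$. The rank of $\bar M_t$ is at most $K$ by construction.

**Regret.** Put $A_t=S_t-b_tI$, $G_t=\boldsymbol\psi_t\boldsymbol\psi_t^T-I$ and $\eta_t=\eta/\sqrt t$. On an eigenvector of $S'$ with eigenvalue $\sigma$, the matrices $A_{t-1}+G_t$ and $A_t$ have eigenvalues $\sigma-s_t-b_t$ and $(\sigma-s_t)_+-b_t$, respectively. These differ only when $\sigma<s_t$, and then both are nonpositive because $b_t\ge0$. Consequently

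$$A_t\succeq A_{t-1}+G_t,\qquad (A_t)_+=(A_{t-1}+G_t)_+ .\tag{11}$$

Let $\Phi(A)=\frac12\|A_+\|_F^2$. This is half the squared distance from $A$ to the negative semidefinite cone, so $A\preceq B$ implies $\Phi(A)\le\frac12\|B\|_F^2$. Let $\Pi$ project onto the range of $(A_{t-1})_+$. Then

$$A_{t-1}+G_t\preceq(A_{t-1})_++\boldsymbol\psi_t\boldsymbol\psi_t^T-\Pi,\qquad \|\boldsymbol\psi_t\boldsymbol\psi_t^T-\Pi\|_F^2\le k^2+K.$$

Together with (11), this gives

$$\Phi(A_t)\le\Phi(A_{t-1})+\langle(A_{t-1})_+,G_t\rangle+\tfrac12(k^2+K).$$

Multiply by $\eta_t$ and sum. Since $\eta_t$ decreases, $\Phi\ge0$, $A_0=0$ and $\sum_{t\le T}\eta_t\le2\eta\sqrt T$,

$$\eta_T\Phi(A_T)\le\sum_{t\le T}\langle M_t,G_t\rangle+\eta(k^2+K)\sqrt T .$$

For $M\succeq0$, the first part of (11) gives

$$\sum_{t\le T}\langle G_t,M\rangle\le\langle(A_T)_+,M\rangle\le\eta_T\Phi(A_T)+\frac{\|M\|_F^2}{2\eta_T}.$$

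Thus $\sum_{t\le T}\langle G_t,M-M_t\rangle\le2\mathcal R(M)\sqrt T$. The regret bound follows from (9).

**Independent samples.** By (10), convexity and induction, $F(\bar M_T)\le T^{-1}\sum_{t\le T}F(M_t)$. The matrix $M_t$ is independent of $\mathbf z_t$, so taking expectations in the regret bound gives the stated rate.

The variables $F(M_t)-\ell(\mathbf z_t,M_t)$ are martingale differences. They are uniformly bounded, because the trace terms cancel and the minimum in (2) lies between $-\tau p\delta$ and $H(\mathbf z)$. Their average tends to zero almost surely, by Azuma's inequality and the Borel–Cantelli lemma. The law of large numbers now gives $\limsup_TF(\bar M_T)\le F(M)$ almost surely for each fixed $M$. Applying this to a minimizing sequence proves Theorem 2. ∎

**Corollary 2.** Let $M^\star=U\Sigma U^T/\sqrt n$. Then $\|M^\star\|_F=\bar x\sqrt p$, and (3) gives $F(M^\star)\le P_1(X^\star)/\sqrt n$.

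Let $\hat X_t$ collect the reconstructions of all $n$ columns using the basis $L_t$. By (3), $F(M_t)\ge P_1(\hat X_t)/\sqrt n$. Theorem 4 therefore gives

$$F(M_t)-F(M^\star)\ge\frac{\tau\gamma}{4n}\|\hat X_t-X^\star\|_1=\frac{\tau\gamma}4\,\mathbb E\big[\|\hat{\mathbf x}_t-\mathbf x_t\|_1\ \big|\ M_t\big].$$

Since $k^2+K\le2k^2$, the choice of $\eta$ gives $\mathcal R(M^\star)\le k\bar x\sqrt p$. Average over $t$, apply the regret bound, and substitute $\tau=\sqrt{k/p}$ and $k=16\mu r/\gamma^2$. ∎

## G Proof of Theorem 5

**A flat matrix.** Let $2d\le p'\le p$. Choose $U_1\in\mathbb R^{p\times d}$ whose unit columns have disjoint supports of size $2\lfloor p'/(2d)\rfloor$ within the first $p'$ rows. In each column, let the nonzero entries have equal magnitude, with half of them positive. Construct $V_1\in\mathbb R^{n\times d}$ likewise, with $n$ in place of $p'$. The squared row norms are at most $2d/p'$ and $2d/n$, and all columns are orthogonal to $\mathbf 1$.

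Let $O$ be the orthogonal discrete cosine matrix of order $d$, whose entries have magnitude at most $\sqrt{2/d}$. Then $B(d,p')=U_1OV_1^T$ has $d$ nonzero singular values, all equal to one, and

$$\|B(d,p')\|_\infty\le\sqrt{8d/(p'n)}.$$

**Part (a).** Put $B=B(K,p)$ and $X'=\epsilon B$, with $\epsilon>0$ so small that $X^\star-X'$ has positive entries. Let $\omega$ be the indicator of the marked set. Apply Lemma 2 to $U_1,V_1$ with $\xi=\omega$, $\theta=\rho$, $\nu=4K/p$ and $\chi(u)=u_+$. For $c$ small, its hypothesis holds and $C_0a\le\rho/4$.

Let $X=X'+\Delta$ with $\Delta$ small. The unmarked residuals remain positive, so

$$\frac{h(X)-h(X')}{\lambda}=\sum_{ij}\big[\omega_{ij}|\Delta_{ij}|-(1-\omega_{ij})\Delta_{ij}\big]
=\rho\|\Delta\|_1-(1-\rho)\mathbf 1^T\Delta\mathbf 1+2\sum_{ij}(\omega_{ij}-\rho)(\Delta_{ij})_+ .$$

We have $\mathbf 1^T\Delta\mathbf 1=\mathbf 1^T\Delta^\perp\mathbf 1$ and $\|X\|_*-\|X'\|_*\ge\langle B,\Delta\rangle$. Hence, for some $\Gamma$ independent of $\Delta$,

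$$P(X)-P(X')\ge\frac{\rho\sqrt k/2-\sqrt{8K}}{\sqrt{pn}}\,\|\Delta\|_1-\Gamma\|\Delta^\perp\|_* .$$

The first coefficient is positive when $k>32K/\rho^2$.

Suppose $X$ has rank at most $K$. For small $\Delta$ the block $U_1^TXV_1$ is invertible, so its Schur complement vanishes:

$$\Delta^\perp=(I-U_1U_1^T)\Delta V_1\,(U_1^TXV_1)^{-1}\,U_1^T\Delta(I-V_1V_1^T)=O(\|\Delta\|^2).$$

Thus $X'$ is a strict local minimum of $P$ among matrices of rank at most $K$. Since $f_K(L,R)\ge P(LR^T)$, its balanced factorizations are local minima of $f_K$.

These factorizations form a compact set, and $f_K$ is strictly larger on the boundary of a small neighborhood of that set. Any sufficiently small continuous uniform perturbation of $f_K$ therefore has a local minimum inside the neighborhood. That minimum has full rank, and it is not global if the original one was not. This proves the remark on the Huber loss in Section 6.

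**Part (b).** Put $p'=\lceil p/\mu\rceil$, $B=B(r,p')$ and $X^\star=\mathbf 1\mathbf 1^T+\epsilon B$, with $\epsilon>0$ small enough that all entries are positive. This matrix has rank $r+1$. Its left and right singular vector matrices have squared row norms at most $(1+2\mu r)/p$ and $(1+2r)/n$. Its polar factor has entries of magnitude at most $(1+\sqrt{8\mu r})/\sqrt{pn}$. So it is $16\mu$-incoherent. Choose the marked values as in part (a); they do not depend on $\lambda$.

If $k\ge\mu r/2$, then $k>32K/\rho^2$ and part (a) applies.

If $k<\mu r/2$, then $\lambda\|B\|_1\le\lambda\sqrt{p'nr}\le\sqrt{2kr/\mu}<r$. Hence

$$P(X^\star)-P(\mathbf 1\mathbf 1^T)\ge\epsilon\,(r-\lambda\|B\|_1)>0 .$$

A global minimizer of $f_K$ exists by coercivity and satisfies $P(LR^T)\le P(\mathbf 1\mathbf 1^T)$. It is a local minimum with $LR^T\ne X^\star$. ∎

## H Technical Lemmas

**Lemma 3** [24]. *For $A,B\succeq0$, $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.*

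**Lemma 4** [17, Theorem 4.12]. *Let $\chi_i$ be 1-Lipschitz with $\chi_i(0)=0$, let $\epsilon_i$ be independent random signs, and let $\mathcal T$ be a bounded set of vectors. For $m\ge1$,*

$$\Big\|\sup_{u\in\mathcal T}\Big|\sum_i\epsilon_i\chi_i(u_i)\Big|\Big\|_{L^m}\le2\,\Big\|\sup_{u\in\mathcal T}\Big|\sum_i\epsilon_iu_i\Big|\Big\|_{L^m}.$$

**Lemma 5** [25, 27]. *If $G$ has i.i.d. centered entries in $[-1,1]$, then*

$$\mathbb E\|G\|\le C\big(\mathbb E\max_i\|G_{i\cdot}\|+\mathbb E\max_j\|G_{\cdot j}\|\big).$$

*Moreover, $\|G\|-\mathbb E\|G\|$ has $L^m$ norm at most $C\sqrt m$ for all $m\ge1$.*

**Lemma 6** [1, 18]. *Let $f$ be $C^2$ with $\Lambda$-Lipschitz gradient, and run gradient descent with a constant step below $1/\Lambda$. A bounded trajectory converges to a critical point if $f$ is analytic near its closure. The starting points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a set of measure zero.*
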